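# LEARNABLE SUNSPOTS IN GENERIC FORWARD-LOOKING ECONOMIES

Claude

*Autonomous unpublished manuscript*

Economies of the form $x_t=E_tG(x_{t+1})$ are studied, where $G$ maps a compact convex subset of $\mathbb R^d$ smoothly into its interior, and agents forecast with sample means conditioned on a finite-state sunspot. For an open and dense set of such economies, in every dimension, either equilibrium is unique or some sunspot process supports a strongly stable sunspot equilibrium. Such an equilibrium is locally stable under learning, and remains so when agents also condition on any other independent finite Markov chain. A learnable equilibrium therefore exists generically, although on an open set of two-dimensional economies no steady state or cycle is learnable. For a residual set of economies, strongly stable sunspot equilibria exist arbitrarily near a steady state if and only if the dominant eigenvalues of $DG$ there are nonreal and lie outside the unit circle. The sunspot depends on the economy, and already in two dimensions the number of states required cannot be bounded.

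KEYWORDS: Sunspots, learning, strong stability, equilibrium selection, invariant cones.

WHEN A MODEL HAS MANY rational expectations equilibria, it is natural to keep only those that agents could learn. Lucas (1986) proposed this criterion in the hope that it would restore a unique prediction. Woodford (1990) showed that it need not. In the overlapping generations economy of Azariadis (1981), adaptive agents can come to believe in a two-state sunspot.

Woodford's result concerns one model with one endogenous variable, and he stressed that it depends on what agents observe. An equilibrium that attracts agents who watch one sunspot may repel them once they try a second. Adapting a distinction of Evans (1989), he called an equilibrium *strongly stable* if this cannot happen. He left open whether a sunspot equilibrium can be strongly stable, and noted that if none can, some economies have no strongly stable equilibrium at all. Two general questions follow. Does an economy typically have an equilibrium that can be learned in this robust sense? And when there are many equilibria, can learning dispose of those driven by sunspots?

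Later work has answered these questions in particular cases. For scalar models, Evans and Honkapohja (1994) show that sunspot equilibria near a cycle, or near distinct steady states, inherit the weak or strong stability of those deterministic solutions. This gives examples of strongly stable sunspots. Evans and Honkapohja (2003) find weakly stable sunspots near a steady state with slope below $-1$. For several variables, Chiappori, Geoffard, and Guesnerie (1992) study the existence of sunspot equilibria near a steady state. Honkapohja and Mitra (2004) and Duffy and Xiao (2007) study their stability in linearized models, and often find instability. Evans and McGough (2020) prove generic existence of near-rational sunspot equilibria in indeterminate nonlinear models, which are stable provided that the minimal state variable solution of the linearized model is. Branch, McGough, and Zhu (2022) obtain sunspot fluctuations from misspecified forecasts.

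Here we answer both questions for generic bounded economies without predetermined variables. We allow any number of endogenous variables, require expectations to be exactly rational in equilibrium, and do not assume that any deterministic solution is stable. Theorem 1 states that *generically, an economy with more than one equilibrium has a strongly stable sunspot equilibrium.* So, generically, learning excludes all sunspot equilibria only when equilibrium was unique to begin with.

The stability need not be inherited from any deterministic solution. A forecast error is passed back to earlier dates by a product of Jacobian matrices, and a sunspot averages these products over possible futures. Theorem 2 shows, under explicit nondegeneracy conditions, that the average can be made exactly zero unless the Jacobians all preserve, or all reverse, a common ordering.

Section 1 describes the economies and Section 2 the learning process. Section 3 contains the main results. Section 4 shows that neither deterministic equilibria nor sunspots with a bounded number of states would suffice, and returns to Woodford's own model and learning rule. Section 5 concludes.

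## 1. SUNSPOT EQUILIBRIA IN A FORWARD-LOOKING ECONOMY

In period $t$, agents hold a forecast $x_t\in\mathbb R^d$ of a vector to be observed in period $t+1$. Their actions, and hence the vector observed in period $t$, depend on this forecast. We write that observation as $G(x_t)$, apart from a mean-zero disturbance introduced in Section 2. Fix a compact convex set $X\subset\mathbb R^d$ with nonempty interior, and fix $r\in\{1,2,\dots,\infty\}$.

ASSUMPTION (A): *$G$ is the restriction to $X$ of a $C^r$ map, and $G(X)\subset\operatorname{int}X$.*

Let $\mathcal E$ be the set of such *economies*, with the $C^r$ topology. It is a Baire space. An *equilibrium* is an $X$-valued process, adapted to some filtration, such that

$$x_t=E_t\,G(x_{t+1}),\qquad t\ge0. \tag{1.1}$$

A *steady state* is a fixed point of $G$. One exists by Brouwer's theorem.

The Azariadis economy is an example with $d=1$. Its equilibrium condition is $n_tv'(n_t)=E_t[n_{t+1}u'(n_{t+1})]$, where $n_t\in(0,\hat n)$ is labor supply. Put $x=nv'(n)$ and $G(x)=nu'(n)$. Under Assumptions (A.1)–(A.4) of Woodford (1990), $G(x)>x$ below the monetary steady state, and $G(x)\to\hat nu'(\hat n)\in(0,\infty)$ as $x\to\infty$. So (A) holds with $r=1$ on arbitrarily large compact subintervals of $(0,\infty)$.

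The range of equilibrium values is found by the self-generation argument of Abreu, Pearce, and Stacchetti (1990). Let

$$K_0=X,\qquad K_{n+1}=\operatorname{conv}G(K_n),\qquad K=\bigcap_nK_n .$$

Call a compact convex set $D$ *self-generating* if $D\subset\operatorname{conv}G(D)$.

LEMMA 1: *$K=\operatorname{conv}G(K)$, and $K$ contains every self-generating set. Every equilibrium takes values in $K$, and every point of $K$ is the initial value of an equilibrium. Hence equilibrium is unique if and only if $K$ is a point.*

PROOF: The $K_n$ are compact, convex, and decreasing, so $\operatorname{conv}G(K)\subset K$. For the converse, write $x\in K$ as a convex combination of $d+1$ points of $G(K_n)$ and pass to a convergent subsequence. By induction, each $K_n$ contains every self-generating set and, almost surely, the values of every equilibrium. Finally, each $x\in K$ is the mean of $G$ under a finite lottery on $K$, and drawing such lotteries successively gives an equilibrium starting at $x$. ∎

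We write $\rho$ for the spectral radius, and call eigenvalues of largest modulus *dominant*.

LEMMA 2: *If $x^*$ is a steady state with $\rho(DG(x^*))>1$, every neighborhood of $x^*$ contains a self-generating set with more than one point.*

PROOF: The point $x^*$ is unstable under iteration of $G$. So for any small closed ball $B$ about it, there are orbits that start arbitrarily near $x^*$ and leave $B$. Reverse the part of each orbit before its exit and take a diagonal limit. This gives $z_0,z_1,\ldots\in B$ with $z_t=G(z_{t+1})$ and $G(z_0)\notin\operatorname{int}B$. In particular $z_0\ne x^*$. Take the closed convex hull of $x^*$ and the $z_t$. ∎

Let $s_t$ be a Markov chain on $\{1,\dots,m\}$ with transition matrix $\Pi$. The process $x_t=a_{s_t}$ satisfies (1.1) if

$$a_j=\sum_k\pi_{jk}G(a_k),\qquad j=1,\dots,m. \tag{1.2}$$

We then call $(\Pi,a)$ a *finite equilibrium*. Steady states and deterministic cycles are the cases in which $\Pi$ is a cyclic permutation. A finite equilibrium is *nonconstant* if the $a_j$ are not all equal. It is a *sunspot equilibrium* if, in addition, every $\pi_{jk}$ is positive. A sunspot equilibrium is *full* if the $a_j$ do not lie in a hyperplane.

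We shall use the following nonlinearity condition.

(N) *For every nonempty open $U\subset X$ and every affine map $v:\mathbb R^d\to\mathbb R^d$ that is not identically zero, the set $\{(G(x),DG(x)v(x)):x\in U\}$ does not lie in a hyperplane of $\mathbb R^{2d}$.*

Taking $v$ constant, we see that (N) implies:

$$\text{for nonzero }p,v\in\mathbb R^d,\quad p\cdot DG(x)v\ \text{ vanishes identically on no nonempty open set.} \tag{1.3}$$

LEMMA 3: *Let $Y\subset X$ be open and convex, and suppose that it contains a self-generating set $D$ of $G$ with more than one point. Then $G$ is a limit of economies that satisfy (N) and have a full sunspot equilibrium with values in $Y$.*

PROOF: We make three arbitrarily small changes to $G$.

First replace $G$ by $z+(1+\epsilon)(G-z)$, with $z$ in the relative interior of $\operatorname{conv}G(D)$. Now $D$ lies in the relative interior of $\operatorname{conv}G(D)$, so $D\subset\operatorname{conv}G(Z)$ for every sufficiently dense finite $Z\subset D$.

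Since $D$ has no isolated points, we can choose $2d$ pairwise disjoint sets $Z_i^\pm$ of this kind. Add to $G$ a small positive multiple of a smooth map that equals the coordinate vector $\pm e_i$ on $Z_i^\pm$. If $Z$ is the union of these sets, then $D\subset\operatorname{int}\operatorname{conv}G(Z)$. Add to $Z$ some points of $Y$ close to $D$, so that $Z$ lies in no hyperplane and

$$Z\subset\operatorname{int}\operatorname{conv}G(Z).$$

This inclusion survives small changes in $G$. An interior point of the convex hull of a finite set is a combination of all its points with positive weights. So $Z$ is the set of values of a full sunspot equilibrium.

It remains to show that (N) holds on a dense set. Approximate $G$ by a polynomial map, and add $\epsilon\sum_{l=0}^d\exp(\omega_{il}\cdot x)$ to its $i$th component. Here the vectors $\omega_{il}$ are distinct and nonzero, and $\omega_{i0},\dots,\omega_{id}$ are affinely independent for each $i$. Suppose that $p\cdot DG(x)v(x)=q\cdot G(x)+c$ on an open set. Distinct exponentials are linearly independent over the polynomials, so $p_i\,\omega_{il}\cdot v(x)\equiv q_i$ for all $i,l$. If some $p_i\ne0$, affine independence gives $v\equiv0$. Hence $p=0$, and then $q=0$. ∎

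## 2. THE LEARNING PROCESS

Agents keep an estimate $\hat x_j$ for each sunspot state $j$. It is the mean of an initial guess and the observations that have followed that state. In period $t$ they act on the estimate for state $s_t$ and observe $G(\hat x_{s_t,t-1})+\varepsilon_t$. The disturbances $\varepsilon_t$ are i.i.d., have mean zero and finite variance, and are independent of the sunspot. An estimate outside $X$ is replaced by the nearest point of $X$ before agents act on it, and we extend $G$ to $\mathbb R^d$ accordingly.

Let $\Psi_j$ be the indicator of state $j$, and let $N_{jt}=1+\sum_{i=0}^{t-1}\Psi_j(s_i)$. Then

$$\hat x_{jt}=\hat x_{j,t-1}+\frac{\Psi_j(s_{t-1})}{N_{jt}}\Big[G(\hat x_{s_t,t-1})+\varepsilon_t-\hat x_{j,t-1}\Big]. \tag{2.1}$$

This is least squares learning with state dummies, as in Evans and Honkapohja (1994, 2001). The associated differential equation is

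$$\dot y_j=\sum_k\pi_{jk}G(y_k)-y_j . \tag{2.2}$$

Its Jacobian at a finite equilibrium is $M-I$, where the *feedback matrix* $M$ has $d\times d$ blocks

$$M_{jk}=\pi_{jk}DG(a_k).$$

The equilibrium is *weakly stable* if every eigenvalue of $M$ has real part less than one. The link with (2.1) is a standard application of the method of Ljung (1977), and is proved in the Appendix.

PROPOSITION 1: *Let $\Pi$ be irreducible.*

*(a) If $(\Pi,a)$ is weakly stable, then $a$ has a neighborhood $V$ such that, almost surely, $\hat x_t\to a$ whenever $\hat x_t\in V$ infinitely often. If $\varepsilon_t$ has full support, then $\hat x_t\to a$ with positive probability from any initial estimates.*

*(b) If $K=\{x^*\}$, all estimates converge to $x^*$ with probability one, from any initial estimates.*

Now suppose that agents also condition on an independent finite chain with positive transition matrix $P$. The equilibrium is unchanged, but its feedback matrix becomes $P\otimes M$. Following Woodford (1990), we call the equilibrium *strongly stable* if it is weakly stable for every such $P$, of any size.

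The eigenvalues of $P\otimes M$ are the products of those of $P$ and $M$. Those of $P$ lie in the closed unit disc, and they can approximate any root of unity. Hence

$$\rho(M)<1\ \Longrightarrow\ \text{strong stability}\ \Longrightarrow\ \rho(M)\le1 . \tag{2.3}$$

Let $\mathcal S$ be the set of economies that have a sunspot equilibrium with $\rho(M)<1$.

LEMMA 4: *Let $(\Pi,a)$ be a nonconstant finite equilibrium of $G$.*

*(a) If $\rho(M)<1$, the equilibrium continues to all nearby $(G',\Pi')$, with values and feedback matrix varying continuously. In particular $G\in\mathcal S$, and $\mathcal S$ is open.*

*(b) If $\rho(M)\le1$, then $G$ is in the closure of $\mathcal S$.*

PROOF: For (a), apply the implicit function theorem to (1.2), and take $\Pi'$ positive. For (b), let $z_l$ be the distinct values among the $a_j$. Let $\chi_l$ be smooth functions with disjoint supports, each equal to one near $z_l$. Subtracting $\epsilon\sum_l\chi_l(x)DG(z_l)(x-z_l)$ from $G$ preserves (1.2) and multiplies $M$ by $1-\epsilon$. Now use (a). ∎

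## 3. STABILITY RESULTS

Let $\mathcal U$ be the set of economies whose only equilibrium is a steady state $x^*$ with $\rho(DG(x^*))<1$.

THEOREM 1: *For every $d\ge1$ and $1\le r\le\infty$, the disjoint sets $\mathcal U$ and $\mathcal S$ are open, and their union is dense in $\mathcal E$. Thus, for an open and dense set of economies, exactly one of the following holds.*

*(a) Equilibrium is unique. It is a strongly stable steady state, and learning converges to it with probability one, whatever irreducible finite chain agents observe.*

*(b) For some $m$ and an open set of $m$-state transition matrices, there is a strongly stable sunspot equilibrium.*

*Moreover, every economy with more than one equilibrium is in the closure of $\mathcal S$.*

In case (b), if the disturbances have full support, agents reach the sunspot equilibrium with positive probability even if they begin by believing that the sunspot is irrelevant.

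The main step is a result about a fixed economy. A *proper cone* is a closed convex cone that has nonempty interior and contains no line. We say that $G$ is *ordered* on a set $C$ if there are a proper cone $R$ and a sign $\sigma\in\{1,-1\}$ such that

$$\sigma DG(x)R\subset R\quad\text{for all }x\in C .$$

In the order defined by $R$, higher forecasts then always raise outcomes, or always lower them.

The Perron–Frobenius theorem for cones states that a matrix preserving a proper cone has its spectral radius as an eigenvalue, with an eigenvector in the cone (Birkhoff (1967)). So $G$ is not ordered on $C$ if, at even one point of $C$, $DG$ has no real dominant eigenvalue.

THEOREM 2: *Let $G$ satisfy (N), and let $(\Pi,a)$ be a full sunspot equilibrium with values in an open convex set $Y\subset X$. Put*

$$C_0=\operatorname{conv}\{a_1,\dots,a_m\},\qquad C_{i+1}=Y\cap\operatorname{conv}G(C_i),\qquad C=\bigcup_iC_i .$$

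*(a) If $G$ is not ordered on $C$, then $G$ has a sequence of sunspot equilibria with values in $Y$ whose feedback matrices have spectral radii tending to zero. Their stationary processes converge to that of $(\Pi,a)$ in finite-dimensional distributions.*

*(b) If $Y=\operatorname{int}X$ and $G$ is ordered on $C$, then $G$ has a nonconstant finite equilibrium with $\rho(M)\le1$.*

The proof is in the Appendix. The idea of part (a) is as follows. Attach a forecast error to each $a_j$, and consider all the errors that it can induce $n$ periods earlier, as the intervening lotteries vary. The pairs (forecast, error) obtained in this way form a convex set. Condition (N) makes these sets ever longer relative to their distance from zero error. If they never reach zero error, their rescaled limits contain half-lines. By convexity, the directions of those half-lines are the same at every forecast, and they yield a cone that orders the economy.

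If there is no such cone, then any error can be cancelled, and finitely many cancellations in succession remove all errors. A sunspot that occasionally passes through this sequence of lotteries has a nilpotent feedback matrix.

There is an analogy with the dichotomy of Bonatti, Díaz, and Pujals (2003) between dominated splittings and sinks or sources, although there the map is perturbed and here it is fixed. For unconstrained products of matrices, Protasov (2010) relates cancellation in averages to the absence of an invariant cone. In our problem the weights are constrained by (1.2).

PROOF OF THEOREM 1: Suppose that $G$ has more than one equilibrium. By Lemma 1, we can apply Lemma 3 with $D=K$ and $Y=\operatorname{int}X$. Each approximating economy falls under one of the two parts of Theorem 2, and so lies in the closure of $\mathcal S$ by Lemma 4. Hence $G$ does too.

Now let $G$ be arbitrary, with a steady state $x^*$. Consider $G_\theta=x^*+\theta(G-x^*)$, with $\theta<1$ close to one and $\rho(DG_\theta(x^*))\ne1$. If $G_\theta$ has more than one equilibrium, it is in the closure of $\mathcal S$. Otherwise Lemmas 1 and 2 give $\rho(DG_\theta(x^*))<1$, so $G_\theta\in\mathcal U$. This proves density.

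We know that $\mathcal S$ is open. If $G\in\mathcal U$, choose a norm and a closed ball $B$ about $x^*$ on which $\|DG\|<1$. Then $G(B)\subset\operatorname{int}B$, and $K_n\subset\operatorname{int}B$ for some $n$. These properties persist for nearby economies. They force the diameters of the sets $K_n$ to tend to zero, so $\mathcal U$ is open. The remaining assertions follow from (2.3), Proposition 1(b), and Lemma 4(a). ∎

Theorem 2 also determines when strongly stable fluctuations can be small.

THEOREM 3: *For a residual set of economies, the following are equivalent at each steady state $x^*$.*

*(i) Every neighborhood of $x^*$ contains all the values of some strongly stable sunspot equilibrium.*

*(ii) The dominant eigenvalues of $DG(x^*)$ are nonreal and lie outside the unit circle.*

PROOF: Let $\mathcal E_0$ consist of the economies in which, at each steady state, no eigenvalue has modulus one, and the dominant eigenvalues are one simple real root or one simple conjugate pair. In such an economy the steady states are finite in number and vary continuously, so $\mathcal E_0$ is open. It is also dense. By Sard's theorem, adding a suitable small constant makes all steady states nondegenerate, and their Jacobians can then be adjusted with cutoff functions, as in Lemma 4.

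Let $G\in\mathcal E_0$, and suppose that (ii) fails. If $\rho(DG(x^*))<1$, then $G$ is a contraction near $x^*$ in some norm. By (1.2), $\operatorname{diam}\{a_j\}\le\operatorname{diam}\{G(a_j)\}$, so every finite equilibrium near $x^*$ is constant.

Otherwise there is a simple real dominant eigenvalue $\lambda$ with $|\lambda|>1$. Let $\sigma$ be its sign and $e$ its eigenvector. Write vectors as $te+u$, with $u$ in the invariant complement, normed so that $DG(x^*)$ has norm less than $|\lambda|$ there. For $x$ near $x^*$, the matrix $\sigma DG(x)$ preserves the cone $\{|u|\le t\}$ and, on that cone, multiplies $t$ by at least a constant $c>1$. So for any finite equilibrium near $x^*$, every component of $(\sigma M)^n(e,\dots,e)$ has $t\ge c^n$. Thus $\rho(M)\ge c$, and (i) fails by (2.3).

For the converse, let $\mathcal E_n\subset\mathcal E_0$ consist of the economies in which each steady state satisfying (ii) has a sunspot equilibrium with $\rho(M)<1$ and all values at distance less than $1/n$. This set is open by Lemma 4. We show that it is dense.

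Take $G\in\mathcal E_0$ and a steady state $x^*$ satisfying (ii). Choose an open ball $Y$ about $x^*$, of diameter less than $1/n$, such that $DG'(x)$ has no real dominant eigenvalue when $x\in Y$ and $G'$ is near $G$. No such $G'$ is ordered on a nonempty subset of $Y$. Lemmas 2 and 3 and Theorem 2(a) then give an arbitrarily close $G'$ with the required equilibrium in $Y$. This property is open, so the finitely many steady states can be treated in turn. The theorem holds on $\bigcap_n\mathcal E_n$. ∎

Suppose that the dominant roots in (ii) have real part greater than one. The steady state is then not even weakly stable. Nor, for any fixed $m$, is an $m$-state equilibrium close enough to it, since its feedback matrix is close to $\Pi\otimes DG(x^*)$. An analysis of the linearized model would reject every finite equilibrium. Yet generically the exact model has strongly stable ones in every neighborhood. Their number of states must grow as the neighborhood shrinks.

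## 4. RESTRICTED CLASSES OF SUNSPOT PROCESSES

We first show that Theorem 1 could not be proved by randomizing near stable deterministic solutions. In the next two propositions $X$ is a disc in $\mathbb R^2=\mathbb C$.

PROPOSITION 2: *There is a nonempty open set of two-dimensional economies in which no steady state or deterministic cycle is weakly stable, but some sunspot equilibrium is strongly stable.*

PROOF: For a cycle of period $p$, the eigenvalues of $M$ are all the $p$th roots of the multipliers, that is, of the eigenvalues of $D(G^p)$.

Let $X=\{|z|\le3000\}$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le1000$ and $\chi(s)=2000$ for $s\ge3000$. Define

$$G_0(z)=\chi(|\zeta|)\,\zeta/|\zeta|,\qquad \zeta=z^2+100,$$

with $G_0=0$ where $\zeta=0$. Then $|G_0(z)|\ge3|z|$ for $12\le|z|\le56$, and $|G_0(z)|=2000$ for $|z|\ge56$. So for $G$ close to $G_0$, every cycle lies either near the circle $|z|=2000$ or within $|z|<12$.

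Near the circle, $DG$ is close to $\operatorname{diag}(2,0)$ in tangential and radial coordinates. It preserves and expands a cone about the tangential direction, so each cycle there has a real multiplier greater than one.

A cycle within $|z|<12$ satisfies $|z^2+100|<13$, and hence $|z|>9$. There $DG$ stretches every vector by a factor exceeding 17. If $p\ge3$, each multiplier has a $p$th root with argument at most $\pi/3$ in absolute value, and this root has real part greater than one.

The remaining cycles are continuations of the two-cycle of $z^2+100$, whose multiplier is 404, and of its two fixed points, whose multipliers are $1\pm i\sqrt{399}$. Perturb $G_0$ as in Lemma 4, so that the Jacobians at these fixed points are multiplied by $1+\epsilon$. Every economy near the result has at least two steady states, and has no weakly stable steady state or cycle. By Theorem 1, an open dense subset of these economies lies in $\mathcal S$. ∎

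PROPOSITION 3: *There is a two-dimensional economy with multiple equilibria and no weakly stable sunspot equilibrium. For each $m$, all sufficiently close economies have multiple equilibria, but no weakly stable sunspot equilibrium with at most $m$ states.*

PROOF: Let $G_0(z)=3z^2/(1+|z|^2)$ on $\{|z|\le3\}$. Its steady states $0$ and $(3+\sqrt5)/2$ are nondegenerate, so they persist. Since $G_0(e^{i\theta}z)=e^{2i\theta}G_0(z)$, we have $DG_0(z)(iz)=2iG_0(z)$. Then (1.2) gives $M(ia)=2ia$. So every finite equilibrium with $a\neq0$ has the eigenvalue 2.

All economies near $G_0$ are contractions on a fixed small disc about zero, so every nonconstant finite equilibrium has a value outside that disc. Suppose that economies converging to $G_0$ had weakly stable sunspot equilibria with at most $m$ states. A subsequence of these would converge to a finite equilibrium of $G_0$ with $a\ne0$, all of whose eigenvalues have real part at most one. This is a contradiction. ∎

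Thus genericity cannot be dropped from Theorem 1, and the number of states cannot be bounded.

When $d=1$, two states suffice, and a direct argument also allows agents to revise different estimates at different speeds. Under Woodford's Robbins–Monro rule they do so. In the Azariadis economy, the Jacobian of his system (3.2) at an equilibrium is similar to $H(M-I)$, where $H$ is diagonal with entries proportional to $[v'(n_j)+n_jv''(n_j)]/n_j>0$.

PROPOSITION 4: *Let $d=1$. Suppose that equilibrium is not unique and that $G^2$ has no fixed point with derivative one. Then there is a two-state sunspot equilibrium such that all eigenvalues of $H(P\otimes M-I)$ have negative real part, for every stochastic matrix $P$ and every positive diagonal matrix $H$.*

PROOF: By Lemma 1, $K=[\alpha,\beta]=G(K)$ with $\alpha<\beta$. Choose $a_1,a_2\in K$ with $G(a_1)=\alpha$ and $G(a_2)=\beta$. Setting $\pi_{j1}=(\beta-a_j)/(\beta-\alpha)$ gives a nonconstant finite equilibrium.

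Let $|M|$ be the matrix of absolute values of the entries of $M$. If $a_j$ is interior to $K$, then $G'(a_j)=0$, so column $j$ of $M$ vanishes. If $a_j$ is an endpoint, then row $j$ of $\Pi$ is deterministic. So any nonzero eigenvalue of $|M|$ has modulus $|(G^2)'(c)|^{1/2}$, for an endpoint $c$ fixed by $G^2$.

This derivative is nonnegative because $G^2(K)\subset K$. If it exceeded one, points on both sides of $c$ would be initial values of perfect foresight equilibria, contrary to Lemma 1. Hence $\rho(|M|)<1$. By Lemma 4(a), we can make $\Pi$ positive and keep this inequality.

Suppose that $H(P\otimes M-I)v=\zeta v$, with $v\ne0$ and $\operatorname{Re}\zeta\ge0$. Then

$$|v_j|\le|1+\zeta/H_{jj}|\,|v_j|\le\big((P\otimes|M|)\,|v|\big)_j$$

for every $j$. This implies $\rho(|M|)\ge1$, a contradiction. ∎

So every Azariadis economy that satisfies Woodford's assumptions and this regularity condition, and that has any sunspot equilibrium, has one that is strongly stable under his own learning rule.

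## 5. CONCLUSION

For generic bounded forward-looking economies, some rational expectations equilibrium is always strongly stable under learning. In some economies no deterministic stationary equilibrium can be learned, and extrinsic uncertainty is what makes learning possible. But strong stability does not, generically, eliminate sunspots from an economy with multiple equilibria. Nor does instability in a linearized model establish that small sunspot fluctuations cannot be learned.

These are existence results. The sunspot is chosen to suit the economy, and we give no lower bound on the size of a basin of attraction or on the probability of convergence. Learning may therefore still select among equilibria when agents watch only simple variables, as Proposition 3 illustrates. Genericity is taken in the space of reduced forms, so for a particular structural model one must check the hypotheses of Theorem 2. We have not treated predetermined variables or, when $d>1$, rules with unequal speeds of revision.

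## APPENDIX

We use three facts about convex sets in finite dimensions.

(F.1) A closed convex set that contains a half-line contains the parallel half-line from each of its points (Rockafellar (1970, Theorem 8.3)).

(F.2) A linear map carries the relative interior of a convex set onto the relative interior of its image (Rockafellar (1970, Theorem 6.6)).

(F.3) The *lower limit* of convex sets $A_n$, meaning the set of limits of sequences $z_n\in A_n$, is closed and convex. Each of its interior points is interior to $A_n$ for all large $n$. (Enclose the point in a simplex and approximate the vertices.)

For a cone $R$, we write $R^*=\{p:p\cdot v\ge0\text{ for all }v\in R\}$.

### Proof of Theorem 2(a)

Since the equilibrium is full, the points $G(a_k)$ lie in no hyperplane. Since $\Pi$ is positive,

$$C_0\subset\operatorname{int}\operatorname{conv}\{G(a_1),\dots,G(a_m)\}. \tag{a.1}$$

Thus $C_0$ has nonempty interior, $C_0\subset\operatorname{int}C_1$, and the $C_i$ increase.

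A *loop* of length $n$ consists of finite lists $x^0,\dots,x^n$ of points of $Y$, called layers, and rectangular stochastic matrices $Q^1,\dots,Q^n$, such that

$$x^0=x^n=a,\qquad x^i_j=\sum_kQ^i_{jk}G(x^{i-1}_k).$$

Its *feedback* is the $md\times md$ matrix $M_n\cdots M_1$, where $M_i$ has blocks $Q^i_{jk}DG(x^{i-1}_k)$. The matrix $\Pi$ gives a loop of length one. Loops can be concatenated, and their feedbacks then multiply. We shall find a loop with zero feedback.

For $w\in(\mathbb R^d)^m$, define

$$
\begin{aligned}
\Gamma_0(w)&=\{(a_k,w_k):k=1,\dots,m\},\\
\Gamma_{n+1}(w)&=\operatorname{conv}\{(G(x),DG(x)v):(x,v)\in\Gamma_n(w),\ x\in Y\},\\
F_n(w)&=\{w':(a_j,w'_j)\in\Gamma_n(w)\text{ for all }j\},\qquad n\ge1.
\end{aligned}
$$

Each $F_n(w)$ is convex, and $F_n(tw)=tF_n(w)$ for $t>0$. If $w'\in F_n(w)$, then $F_i(w')\subset F_{n+i}(w)$.

If $w'\in F_n(w)$, then some loop has a feedback that sends $w$ to $w'$. To see this, write each $(a_j,w'_j)$ as a convex combination of images of finitely many points of $\Gamma_{n-1}(w)$ lying over $Y$. Take the first coordinates of those points as layer $n-1$, and continue down to layer zero.

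LEMMA 5: *There is an $\eta>0$ such that, for every $w$, some $w'$ satisfies both $w'\in F_2(w)$ and $(1+\eta)w'\in F_2(w)$.*

PROOF: For $u\in(\mathbb R^d)^m$, let $\Lambda(u)$ be the convex hull of the points

$$\Big(G(x),\ DG(x)\sum_k\lambda_ku_k\Big), \tag{a.2}$$

where $\lambda$ ranges over probability vectors for which $x=\sum_k\lambda_kG(a_k)$ lies in $Y$. Then $\Gamma_2(w)=\Lambda(u)$ when $u_k=DG(a_k)w_k$. Taking $\lambda$ to be a row of $\Pi$ shows that the projection of $\Lambda(u)$ on the first factor contains every $G(a_k)$. By (a.1), each $a_j$ is interior to this projection. If $u=0$, take $w'=0$. Otherwise we may assume by homogeneity that $|u|=1$.

Choose a positive probability vector $\lambda^0$, close to the first row of $\Pi$, with $\sum_k\lambda^0_ku_k\ne0$ and $\bar x=\sum_k\lambda_k^0G(a_k)\in Y$. The map $\lambda\mapsto\sum_k\lambda_kG(a_k)$ carries the hyperplane $\sum_k\lambda_k=1$ onto $\mathbb R^d$. It therefore has an affine right inverse $\lambda(x)$ with $\lambda(\bar x)=\lambda^0$. For $x$ near $\bar x$, $\lambda(x)$ is a probability vector. Applying (N) to the nonzero affine map $v(x)=\sum_k\lambda_k(x)u_k$ shows that $\Lambda(u)$ has nonempty interior.

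By (F.2), there are $w'_j$ with $(a_j,w'_j)\in\operatorname{int}\Lambda(u)$. For small $\eta>0$, the points $(a_j,(1+\eta)w'_j)$ are also interior. All these points are interior to the convex hull of finitely many points of the form (a.2), which depend continuously on $u$. So the same $w'$ and $\eta$ serve for all nearby $u$. By convexity, $\eta$ may be decreased. Compactness of the unit sphere now gives a uniform $\eta$. ∎

LEMMA 6: *Suppose that, for some $w$, we have $0\notin F_n(w)$ for all $n\ge1$. Then there are closed convex cones $R_0,R_1,\dots$, none equal to $\{0\}$ or $\mathbb R^d$, such that*

$$DG(x)R_i\subset R_{i+1}\qquad\text{for all }x\in C_i . \tag{a.3}$$

PROOF: Repeated use of Lemma 5, together with homogeneity, gives vectors $w^n$ such that both $w^n$ and $(1+\eta)^nw^n$ lie in $F_{2n}(w)$. By hypothesis, $b_n=|w^n|>0$. Pass to a subsequence along which $w^n/b_n\to\bar w\ne0$. Let $\Delta_i$ be the lower limit of the sets $\Gamma_{2n+i}(w/b_n)$ along this subsequence.

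For each $t\ge1$, convexity gives $tw^n/b_n\in F_{2n}(w/b_n)$ for all large $n$. Hence

$$(a_k,t\bar w_k)\in\Delta_0\qquad\text{for all }k\text{ and all }t\ge1. \tag{a.4}$$

Since $Y$ is open and $G$ is $C^1$,

$$(x,v)\in\Delta_i,\ x\in Y\quad\Longrightarrow\quad(G(x),DG(x)v)\in\Delta_{i+1}. \tag{a.5}$$

By induction and convexity, the projection of $\Delta_i$ on the first factor contains $C_i$.

Define the closed convex cone

$$R_i=\{v:\Delta_i+(0,tv)\subset\Delta_i\text{ for all }t\ge0\}.$$

Let $x\in C_i$ and $v\in R_i$. Then $\Delta_i$ contains a half-line over $x$ with direction $(0,v)$. By (a.5), $\Delta_{i+1}$ contains its image. Now (F.1) gives $DG(x)v\in R_{i+1}$, which is (a.3).

By (a.4) and (F.1), $R_0$ contains every $\bar w_k$, so $R_0\ne\{0\}$. By (a.3) and (1.3), no $R_i$ equals $\{0\}$.

Suppose that $R_i=\mathbb R^d$. Then $R_{i+1}$ contains the span of the ranges of $DG(x)$, $x\in C_0$, and this span is $\mathbb R^d$ by (1.3). So $\Delta_{i+1}\supset C_1\times\mathbb R^d$, and each $(a_j,0)$ is interior to $\Delta_{i+1}$. By (F.3), $0\in F_{2n+i+1}(w/b_n)$ for some $n$. By homogeneity, this contradicts the hypothesis. ∎

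LEMMA 7: *If cones as in Lemma 6 exist, then $G$ is ordered on $C$.*

PROOF: Let $A$ be the Lebesgue average of $DG$ over $C_0$. By (1.3) and compactness, there is a $\kappa>0$ such that the average of $|p\cdot DG(x)v|$ over $C_0$ is at least $\kappa|p||v|$, for all $p$ and $v$. If $v\in R_i$ and $p\in R_{i+1}^*$, then $p\cdot DG(x)v\ge0$ on $C_0$, so $p\cdot Av\ge\kappa|p||v|$. Therefore

$$BR_i\subset R_{i+1}\qquad\text{for all }i\text{ and all }B\in\mathcal B=\{B:\|B-A\|<\kappa\}. \tag{a.6}$$

In particular, $R_1$ has nonempty interior.

Choose an invertible $B\in\mathcal B$ whose dominant eigenvalues are one simple real root $\lambda$, or one simple conjugate pair $\lambda,\bar\lambda$. Choose $v\in R_1$ whose component $e$ in the corresponding invariant line or plane is nonzero.

In the real case, let $\sigma$ be the sign of $\lambda$. The vectors $\lambda^{-n}B^nv$ lie in $\sigma^nR_{n+1}$ and converge to $e$.

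In the complex case, let $\sigma=1$. In a suitable basis, $B$ acts on the invariant plane as $|\lambda|$ times a rotation through some angle $\theta$. Choose $\theta_n\to\theta$ with $n\theta_n\in2\pi\mathbb Z$, and obtain $B_n$ from $B$ by replacing $\theta$ with $\theta_n$. For large $n$, $B_n\in\mathcal B$. The vectors $|\lambda|^{-n}B_n^nv$ then lie in $R_{n+1}$ and converge to $e$.

In either case, the lower limit $R$ of the cones $\sigma^nR_{n+1}$ is a closed convex cone containing $e\ne0$. By (F.3), $R\ne\mathbb R^d$. By (a.3), $\sigma DG(x)R\subset R$ for every $x\in C$. By (a.6), $\sigma BR\subset R$ for every $B\in\mathcal B$. So for any nonzero $u\in R$, the cone $R$ contains the open ball $\sigma\mathcal Bu$, and hence has nonempty interior. If $-u$ were also in $R$, then $R$ would contain this ball and its negative, and would equal $\mathbb R^d$. Thus $R$ is proper. ∎

We now complete the proof. Since $G$ is not ordered on $C$, Lemmas 6 and 7 show that every vector $w$ is annihilated by the feedback of some loop. Choose a loop whose feedback $W$ has minimal rank. If $W\ne0$, take a nonzero $w$ in its range and a loop feedback $W'$ with $W'w=0$. Then $W'W$ is a loop feedback of smaller rank. Hence $W=0$.

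Let $\ell$ be the length of this loop. Append $L$ copies of the loop $\Pi$, and identify layer $\ell+L$ with layer zero. Define a Markov chain whose states are the entries of the layers, and which moves from layer $i$ to layer $i-1$ according to $Q^i$. This gives a nonconstant finite equilibrium with values in $Y$. Its feedback matrix is nilpotent, because any $2(\ell+L)$ consecutive steps include a complete passage through the loop with zero feedback.

Approximate the transition matrix by positive ones. Lemma 4(a) gives sunspot equilibria of the same economy, with values in $Y$ and spectral radii tending to zero. Along a subsequence, their stationary distributions converge to a stationary distribution of the layered chain.

Any such distribution gives mass $1/(\ell+L)$ to each layer. If $\nu$ is its conditional distribution on layer $\ell+L$, then its conditional distribution on layer $\ell+L-i$ is $\nu\Pi^i$, for $0\le i\le L$. As $i$ grows, $\nu\Pi^i$ tends to the stationary distribution of $\Pi$, uniformly in $\nu$. So as $L\to\infty$, the finite-dimensional distributions of the layered equilibria converge to those of $(\Pi,a)$. A diagonal sequence has the required properties. ∎

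### Proof of Theorem 2(b)

The closure $\bar C$ is compact and convex, $G(\bar C)\subset\bar C$, and $\sigma DG(x)R\subset R$ on $\bar C$. Write $y\ge z$ if $y-z\in R$, and $y\gg z$ if $y-z\in\operatorname{int}R$. We use the same notation for the cone $R^m$.

By (1.3) and compactness, $C_0$ contains a finite set such that, for all nonzero $p$ and $v$, we have $p\cdot DG(x)v\ne0$ at one of its points. Add these points to the list $a$. By (a.1), the longer list satisfies (1.2) for some positive transition matrix, and $C_0$ is unchanged. We may therefore assume that

$$\text{for all nonzero }p,v\text{ there is a }k\text{ with }p\cdot DG(a_k)v\ne0. \tag{a.7}$$

If $\rho=\rho(M)\le1$, we are done. So suppose that $\rho>1$.

By the Perron–Frobenius theorem, $\sigma Mw=\rho w$ for some nonzero $w\in R^m$. We claim that $w\gg0$. Put $A_k=\sigma DG(a_k)$, $z=\sum_kA_kw_k$, and $\delta=\min_{j,k}\pi_{jk}$. Then $\delta z\le\rho w_j\le z$ for all $j$. So $z$ is a nonzero element of $R$, and

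$$\rho w_j\ \ge\ \delta\sum_kA_kw_k\ \ge\ \frac{\delta^2}{\rho}\sum_kA_kz .$$

By (a.7), every nonzero $p\in R^*$ is strictly positive on the last sum. This proves the claim.

Let $T(y)_j=\sum_k\pi_{jk}G(y_k)$ and $S=T\circ T$. The map $S$ sends the convex set $\bar C^m$ into itself, and its derivative preserves $R^m$, so $S$ is increasing. For small $\epsilon>0$, the point $y^0=a+\epsilon w$ lies in $\bar C^m$, and

$$S(y^0)-y^0=\epsilon(\rho^2-1)w+o(\epsilon)\gg0 .$$

To control the spectral radius at a fixed point above $y^0$, we differentiate with respect to a monotone parameter, a device due in another setting to Struwe (1988). For $0<\theta<1$, let

$$S_\theta(y)=\theta S(y)+(1-\theta)y^0 .$$

The iterates of $y^0$ under $S_\theta$ increase and remain in $\bar C^m$. So they converge to a fixed point $y(\theta)\ge y^0$. On the set $\{y\ge y^0\}$, the map $S_\theta$ increases with $\theta$, and hence so does $y(\theta)$. Since $R^*$ spans $\mathbb R^d$, it follows that $y(\theta)$ is differentiable almost everywhere, with $y'(\theta)\ge0$. At a point of differentiability,

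$$y'(\theta)=\theta\,DS(y(\theta))\,y'(\theta)+\big[S(y(\theta))-y^0\big].$$

The term in brackets is at least $S(y^0)-y^0\gg0$. Therefore $y'(\theta)\gg0$, and $\theta DS(y(\theta))y'(\theta)\le c\,y'(\theta)$ for some $c\in(0,1)$. Every vector lies between two multiples of $y'(\theta)$, so $\rho(DS(y(\theta)))<1/\theta$.

Let $\theta\to1$ through such points. We obtain a fixed point $a^+\gg a$ of $S$ with $\rho(DS(a^+))\le1$. Replacing $R$ by $-R$ gives a fixed point $a^-\ll a$ with the same property.

Now form a chain with four blocks of $m$ states, with values $a^+$, $T(a^+)$, $a^-$, and $T(a^-)$. Let it move according to $\Pi$ from each of the first two blocks to the other, and likewise for the last two. This is a finite equilibrium, and it is nonconstant because $a^+\ne a^-$. The square of its feedback matrix is block diagonal, and the blocks have the same eigenvalues as $DS(a^+)$ and $DS(a^-)$. So its spectral radius is at most one. ∎

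### Proof of Proposition 1

(a) Put $\gamma_{jkt}=\Psi_j(s_{t-1})\Psi_k(s_t)/N_{jt}$ and $\xi_{jt}=\Psi_j(s_{t-1})\varepsilon_t/N_{jt}$. Let $f_{jk}(y)$ have $j$th component $G(y_k)-y_j$ and all other components zero. These maps are Lipschitz, and (2.1) reads

$$\hat x_t-\hat x_{t-1}=\sum_{j,k}\gamma_{jkt}f_{jk}(\hat x_{t-1})+\xi_t .$$

The series $\sum_t\xi_t$ and $\sum_t(\gamma_{jkt}-\pi_{jk}/t)$ converge almost surely. Indeed, the states that follow successive visits to $j$ are i.i.d., as are the associated disturbances, and the $l$th visit has weight $1/(l+1)$. Kolmogorov's convergence theorem therefore applies to the centered sums. Also, $\sum_{l\le N_{jt}}1/l-\sum_{l\le t}1/l$ converges, because $N_{jt}/t$ has a positive limit.

Let $\delta_t$ be $1/t$ plus the supremum of the norms of the sums of these series over intervals of dates after $t$. Then $\delta_t$ decreases to zero almost surely. It depends only on the sunspot path and on disturbances after $t$.

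Let $\phi$ be the flow of (2.2). By weak stability, there are a ball $V$ about $a$ and a time $\tau>0$ such that $|\phi_s(y)-a|\le|y-a|/2$ for $y\in V$ and $s\in[\tau,\tau+1]$. Suppose that $\hat x_t\in V$ and $\delta_t\le1$. Let $t'$ be the first date at which $s=\sum_{i=t+1}^{t'}1/i\ge\tau$.

On $[t,t']$, put $y_i=\hat x_i-\sum_{t<l\le i}\xi_l$, so that $|y_i-\hat x_i|\le\delta_t$. For each $j,k$, the $\gamma_{jki}$ sum to at most $\tau+2$ over these dates. Gronwall's inequality therefore bounds $y_i$ and its total variation by a constant. Summation by parts then gives

$$y_i=\hat x_t+\sum_{t<l\le i}\frac1l\sum_{j,k}\pi_{jk}f_{jk}(y_{l-1})+O(\delta_t).$$

This is Euler's scheme for (2.2), with steps at most $\delta_t$ and cumulative error $O(\delta_t)$. By Gronwall's inequality again, $|\hat x_{t'}-\phi_s(\hat x_t)|\le c\,\delta_t$ for a deterministic constant $c$. Hence

$$|\hat x_{t'}-a|\le\tfrac12|\hat x_t-a|+c\,\delta_t .$$

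The same comparison with the flow holds at intermediate dates. Iterating, we find a $\delta^*>0$ such that $\hat x_t\in V$ and $\delta_t\le\delta^*$ together imply convergence to $a$. This proves the first assertion.

For the second, choose $t$ so that, with positive probability, $\delta_t\le\delta^*$ and every state has occurred before $t$. Given a sunspot path on which every state has occurred, the map $(\varepsilon_1,\dots,\varepsilon_t)\mapsto\hat x_t$ is continuous and onto, since each disturbance can place the estimate being updated anywhere. Full support thus gives $\hat x_t\in V$ positive conditional probability. Given the sunspot path, this event is independent of $\delta_t$. So convergence has positive probability.

(b) By the strong law of large numbers, the initial guess and the disturbances make a vanishing contribution to each sample mean. So almost surely the estimates are bounded and all their limit points lie in $K_1$. If all limit points lie in $K_n$, then the distance from $G(\hat x_{s_t,t-1})$ to $G(K_n)$ tends to zero. All limit points of the sample means then lie in $K_{n+1}$. By induction, they lie in $K=\{x^*\}$. ∎
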